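\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Psh}{P_{\mathrm{sh}}}

\begin{document}
\title{Testing the Isotropic Stable Hypothesis at Every Level and up to the Gaussian Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An isotropic $\alpha$-stable vector is a white Gaussian vector multiplied by a single random scale, which makes it hard to tell from Gaussian noise even when its dimension $n$ is large. For $\alpha=1$, Fahs, Abou-Faycal and Issa found the leading behavior of the optimal error probabilities, except at a fixed miss probability, where they gave two non-matching exponential bounds. We treat every $0<\alpha<2$ and, more generally, every regular Gaussian scale mixture. We determine the optimal miss probability with relative error $O(1/n)$ simultaneously for all false alarm levels, and we expand it to all orders, uniformly down to exponentially small levels. This yields the Bayesian error with relative error $O(\ln^2 n/n^2)$, and the exact exponent and prefactor in the case left open. We also give an asymptotic formula for the Bayesian error that remains valid when $\alpha\to2$ with $n$. For matched scales it changes form at $2-\alpha=16\sqrt{\ln\ln n}/(\sqrt n\ln n)$.
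\end{abstract}

\section{Introduction}
\IEEEPARstart{H}{ow} reliably can one tell which of two laws produced $n$ observations? For Independent and Identically Distributed (IID) data the answer is classical: a Likelihood Ratio Test (LRT) is optimal, and its errors vanish exponentially at rates given by Kullback-Leibler (KL) divergences~\cite{cover}. The answer changes when one tests
\begin{enumerate}
\item a white Gaussian law, against
\item an isotropic $\alpha$-stable law with $0<\alpha<2$, a standard heavy-tailed model~\cite{st}.
\end{enumerate}
Under the second law all coordinates share one random scale, and the hypotheses look alike whenever that scale falls near the Gaussian one.

Fahs, Abou-Faycal and Issa~\cite{fai} studied the Cauchy case $\alpha=1$. They obtained asymptotic equivalents of order $\sqrt{\ln n/n}$ for the Bayesian error and of order $1/\sqrt n$ for the miss probability at a fixed false alarm level. At a fixed miss probability, they bounded the false alarm probability above and below by expressions of the form $e^{-\Theta(n)}/\sqrt n$, without determining the exponent. They later related the logarithm of the miss probability to the KL divergence for general dependent data~\cite{afi}.

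Since the stable law is a mixture of IID laws, two older lines of work also bear on the problem. The $\sqrt{\ln n/n}$ law for the Bayes risk of a simple hypothesis against a fixed smooth mixture goes back to Rubin and Sethuraman~\cite{rs} and to Johnson and Truax~\cite{jt74,jt78}. More recently, Datta \emph{et al.}~\cite{datta} located the Bayes threshold up to $O(\sqrt{\ln n/n})$. For mixed sources on finite alphabets, Han~\cite{han} expressed the Neyman-Pearson exponent as a quantile of a KL divergence; see also~\cite[Th.~3.1]{hn}. We do not claim these first-order principles as new. Our results go beyond them, and beyond~\cite{fai}, in three respects:
\begin{itemize}
\item First, we determine the whole trade-off between the two errors. One formula has relative error $O(1/n)$ uniformly over all false alarm levels in $(0,1)$, and it is attained by a test that uses neither the index nor the scale of the stable law. It is the first term of a complete expansion in $1/n$.
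\item Second, the expansion sharpens each statement in the two theorems of~\cite{fai} and extends it to all $\alpha$. In particular, it replaces the two exponential bounds by an exact asymptotic formula.
\item Third, we let $\alpha$ approach $2$ as $n$ grows. This range is known to be difficult for samples in low dimension~\cite{burnecki,skowronek}, and results for a fixed mixture do not cover it. Distance bounds such as those of~\cite{dsx} are informative when the two laws are close. We obtain the Bayesian error up to a factor $1+o(1)$ even when they are nearly singular, and we find a phase transition in that range.
\end{itemize}

Section~\ref{sec:PF} sets up the problem and Section~\ref{sec:main} states three theorems. Their proofs occupy Section~\ref{sec:proofs}, and Section~\ref{sec:con} concludes. An estimate on positive stable laws is deferred to the Appendix.

\paragraph*{Notations}
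The standard normal density and tail function are $\phi$ and $Q$. We write $x_n\sim y_n$ if $x_n/y_n\to1$, and $[g]_a^b=g(b)-g(a)$. Smooth means $C^\infty$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on whatever is held fixed.

\section{Problem Formulation}
\label{sec:PF}
Let ${\bf G}^n$ be a standard Gaussian vector in $\mathbb R^n$, and let $W$ be an independent real variable with density $f$ and distribution function $F$. The hypotheses are
\begin{equation*}
\left\{\begin{array}{ll}
H_G: & {\bf Y}^n=\sigma\,{\bf G}^n,\\[2pt]
H_S: & {\bf Y}^n=\sigma e^{W/2}\,{\bf G}^n.
\end{array}\right.
\end{equation*}
We call $f$ \emph{regular} if it is positive and smooth, and if $f$ and each of its derivatives are bounded.

Our main example is the isotropic stable law with characteristic function $\exp(-\gamma^\alpha\|\cdot\|^\alpha)$. As in~\cite{fai}, put $\xi=\sqrt2\,\sigma/\gamma$. Let $\rho=\alpha/2$ and let $A>0$ satisfy $\E e^{-sA}=e^{-s^\rho}$. Conditioning on $A$ shows that $\gamma\sqrt{2A}\,{\bf G}^n$ has this characteristic function, so that
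\begin{equation}
W=\ln A-2\ln(\xi/2).\label{eq:stableW}
\end{equation}
By Kanter's representation~\cite{kanter}, $A$ has the law of
\begin{equation*}
\frac{\sin(\rho U)}{(\sin U)^{1/\rho}}\left(\frac{\sin((1-\rho)U)}{E}\right)^{(1-\rho)/\rho},
\end{equation*}
where $U$ is uniform on $(0,\pi)$ and $E$ is an independent standard exponential variable. Thus $W$ is a positive multiple of $-\ln E$, which has a regular density, plus an independent variable. Hence $f$ is regular. By bounded convergence, $f(w)$ is also jointly continuous in $(\alpha,\xi,w)\in(0,2)\times(0,\infty)\times\mathbb R$.

Put $m=n/2$. Both densities of ${\bf Y}^n$ are radial, so $T=\ln(\|{\bf Y}^n\|^2/(n\sigma^2))$ is sufficient. We have $T=Z$ under $H_G$ and $T=Z+W$ under $H_S$, where $Z=\ln(\|{\bf G}^n\|^2/n)$. The two densities of $T$ are
\begin{equation*}
p_G(t)=c_me^{-mI(t)},\qquad p_S(t)=\E\,p_G(t-W)=\E f(t-Z),
\end{equation*}
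where $I(t)=e^t-1-t$ and $c_m=m^me^{-m}/\Gamma(m)=\sqrt{m/(2\pi)}\,(1+O(1/n))$.

The LRT with threshold $\eta$ decides $H_G$ when $p_G(T)\ge\eta\,p_S(T)$. The false alarm probability $P_F$ is that of deciding $H_S$ under $H_G$, and the miss probability $P_M=1-P_D$ is that of deciding $H_G$ under $H_S$. For fixed positive priors $\pi_G,\pi_S$, the Maximum A Posteriori (MAP) detector is the LRT with threshold $\tilde\eta=\pi_S/\pi_G$. Its error probability is $P_e=\pi_GP_F+\pi_SP_M$.

\section{Main Results}
\label{sec:main}
The same polynomial governs the correction terms under both criteria. With $g_1=f'(0)/f(0)$ and $g_2=f''(0)/f(0)$, let
\begin{equation*}
\kappa(z)=\frac16+g_1+g_2-g_1^2+\left(\frac1{18}+\frac{g_2-g_1}{3}\right)z^2 .
\end{equation*}
We begin with the Bayesian criterion.

\begin{theorem}\label{th:bayes}
Let $f$ be regular, and put $C=1/(4\pi\tilde\eta^2f(0)^2)$ and $z=\sqrt{\ln(Cn)}$. The MAP detector satisfies
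\begin{align*}
P_M&=\sqrt{\frac2\pi}\,\frac1{\tilde\eta}\sqrt{\frac{\ln(Cn)}{Cn}}\left(1+O\!\left(\frac{\ln n}{n}\right)\right),\qquad
P_F=2Q(z)\left(1+O\!\left(\frac{\ln n}{n}\right)\right),\\
P_e&=2\pi_G\left[z\phi(z)\left(1+\frac{\kappa(z)}n\right)+Q(z)\right]\left(1+O\!\left(\frac{\ln^2n}{n^2}\right)\right).
\end{align*}
\end{theorem}

The equivalent for $P_e$ in~\cite[Th.~1]{fai} corresponds to the term $2\pi_Gz\phi(z)$, which alone has a relative error of order $1/\ln n$.

For the Neyman-Pearson criterion we index the levels by $u>0$. Let $a<0<b$ be the two solutions of $I(t)=u^2/2$, and set
\begin{equation*}
L_n(u)=\Pr(Z\notin[a,b]),\qquad \beta_n(u)=\min\{P_M:\ P_F\le L_n(u)\}.
\end{equation*}
The chi-square probability $L_n(u)$ decreases continuously from $1$ to $0$, so every level occurs exactly once. Deciding $H_G$ when $T\in[a,b]$ is the classical \emph{unbiased test} for a normal variance~\cite[Ch.~4]{lr}. It does not depend on $f$. Define
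\begin{gather*}
w_a=\frac1{1-e^a},\qquad w_b=\frac1{e^b-1},\qquad S=w_af(a)+w_bf(b),\qquad M=\frac{S}{w_a+w_b},\\
B_0(u)=F(b)-F(a),\qquad
B_1(u)=\frac12\,[f+f']_a^b-w_af(a)\ln\frac{f(a)}M-w_bf(b)\ln\frac{f(b)}M .
\end{gather*}

\begin{theorem}\label{th:np}
Let $f$ be regular. Uniformly over all $u>0$,
\begin{equation}
\beta_n(u)=B_0(u)\,(1+O(1/n)),\label{eq:roc}
\end{equation}
and the miss probability of the unbiased test obeys the same estimate. Moreover, there are smooth functions $B_2,B_3,\dots$ such that, for each $k\ge1$ and $u_0>0$,
\begin{equation}
\beta_n(u)=\sum_{j=0}^{k-1}B_j(u)\left(\frac2n\right)^j+O\!\left(\frac u{n^k}\right)\quad\text{uniformly for }0<u\le u_0.\label{eq:full}
\end{equation}
For fixed $0<\eps<1$, the optimal detector satisfies the following.
\begin{itemize}
\item Case 1: if $P_F=\eps$, then with $z=Q^{-1}(\eps/2)$,
\begin{equation*}
P_M=2f(0)\,z\sqrt{\frac2n}\left(1+\frac{\kappa(z)}n+O(n^{-2})\right).
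\end{equation*}
\item Case 2: if $P_M=\eps$, then
\begin{equation*}
P_F=\frac{(w_a+w_b)\,e^{B_1/S}}{\sqrt{\pi n}}\;e^{-nu_\eps^2/4}\,(1+O(1/n)),
\end{equation*}
where $u_\eps$ is the unique solution of $B_0(u)=\eps$, and $w_a,w_b,S,B_1$ are evaluated at $u_\eps$.
\end{itemize}
\end{theorem}

The exponent $u_\eps^2/4$ is the $\eps$-quantile of $I(W)/2$, which is the KL divergence of $\mathcal N(0,\sigma^2e^W)$ from $\mathcal N(0,\sigma^2)$. This agrees with Han's finite-alphabet formula~\cite{han}.

In the next theorem the stable law may vary with $n$. Put $\delta=1-\alpha/2$ and
\begin{equation*}
\Delta=\sqrt{\frac n2}\left(\delta\ln\frac1\delta+2\ln\frac\xi2\right),\quad
\theta=\sqrt{\frac2n}\,f(0),\quad
R=\sqrt{2\max\left\{0,\ln\frac1\theta\right\}},\quad
r=\min\left\{R,\frac\Delta2\right\}.
\end{equation*}
The Bayesian error for a Gaussian shift of size $\Delta$ is
\begin{equation*}
\Psh(\Delta)=\int\min\{\pi_G\phi(x),\pi_S\phi(x+\Delta)\}\,dx
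=\pi_GQ\!\left(\frac\Delta2-\frac{\ln\tilde\eta}\Delta\right)+\pi_SQ\!\left(\frac\Delta2+\frac{\ln\tilde\eta}\Delta\right).
\end{equation*}

\begin{theorem}\label{th:limit}
Let $W$ be given by~\eqref{eq:stableW} and fix $K>2$. Uniformly over $1/K\le\alpha\le2-n^{-K}$ and $2\le\xi\le K$,
\begin{equation}
P_e\sim\Psh(\Delta)+\frac{2\pi_S\,\theta r}{1-r^2/\Delta^2}.\label{eq:limit}
\end{equation}
\end{theorem}

The value $\xi=2$ is the case of matched scales, in which $H_G$ is the member $\alpha=2$ of the stable family with the same $\gamma$.

\begin{corollary}\label{cor}
Let $\xi=2$ and $2-\alpha=c\sqrt{\ln\ln n}/(\sqrt n\ln n)$, with $c>0$ fixed. Then
\begin{equation*}
P_e=(\ln n)^{-c^2/256+o(1)}\quad\text{if }c\le16,\qquad
P_e\sim\frac{32\,\pi_S\,c}{(c^2-64)\ln n}\quad\text{if }c>16 .
\end{equation*}
\end{corollary}

In this range the leading term of Theorem~\ref{th:bayes} is asymptotic to $2\pi_S\theta R$. It is therefore too small by the factor $c^2/(c^2-64)$ when $c>16$, and by a power of $\ln n$ when $c<16$.

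\subsection{The Cauchy Case}
For $\alpha=1$, the variable $1/(2A)$ is the square of a standard normal variable. Hence
\begin{equation*}
F(w)=\operatorname{erfc}\!\left(\frac{e^{-w/2}}\xi\right),\qquad
f(w)=\frac1{\sqrt\pi\,\xi}\exp\!\left(-\frac w2-\frac{e^{-w}}{\xi^2}\right),
\end{equation*}
and every quantity in Theorems~\ref{th:bayes} and~\ref{th:np} is explicit. In particular,
\begin{equation*}
C=\frac{\xi^2e^{2/\xi^2}}{4\tilde\eta^2},\qquad
\kappa(z)=-\frac13+\left(\frac{11}{36}-\frac1{\xi^2}+\frac1{3\xi^4}\right)z^2 .
\end{equation*}
The leading term in Case 1 is that of~\cite[Th.~2]{fai}. The constant printed in the arXiv version of~\cite[Th.~1]{fai} is $C^{1/4}$. This appears to be a misprint, since Lemma 1 of that paper also leads to the value $C$ above.

\section{Technical Proofs}
\label{sec:proofs}

\subsection{Preliminaries}
We first record a standard convexity property of exponential families.

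\begin{lemma}\label{lem:interval}
If $p_G/p_S$ takes the same value $\eta$ at two points $a'<b'$, then the LRT with threshold $\eta$ decides $H_G$ exactly on $[a',b']$.
\end{lemma}
\begin{proof}
The ratio $p_S(t)/p_G(t)=\E\exp(-mW-me^t(e^{-W}-1))$ is a strictly convex function of $e^t$.
\end{proof}

Next we use the change of variable behind Temme's expansion of the incomplete Gamma function~\cite{temme}. Let $\omega(v)$ be the solution of $I(\omega)=v^2/2$ that has the sign of $v$. Then $\omega$ is a smooth bijection of $\mathbb R$, with $a=\omega(-u)$, $b=\omega(u)$ and
\begin{equation}
\omega'(v)=\frac v{e^{\omega(v)}-1}>0,\qquad \omega(v)=v-\frac{v^2}6+\frac{v^3}{36}+O(v^4).\label{eq:omega}
\end{equation}
Repeated differentiation of the first identity shows that each derivative of $\omega$ grows at most polynomially. Also $\omega''=(1-e^\omega\omega'^2)/(e^\omega-1)$ is bounded, because $e^\omega\omega'^2=2I(\omega)e^\omega/(e^\omega-1)^2$ is bounded.

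Put $h=2/n$ and $\nu=\sqrt h$. Substituting $Z=\omega(\nu x)$, we can write the distribution function of $T$ under $H_S$ as
\begin{equation*}
\mathcal F(t,\nu)=\frac{\int F(t-\omega(\nu x))\,\omega'(\nu x)\phi(x)\,dx}{\int\omega'(\nu x)\phi(x)\,dx}.
\end{equation*}
This expression makes sense for every real $\nu$. It is even in $\nu$, it is smooth on $\mathbb R^2$ by dominated convergence, and $\partial_t\mathcal F>0$. Taylor's formula and~\eqref{eq:omega} give, uniformly in $t\in\mathbb R$,
\begin{equation}
\mathcal F(t,\nu)=F(t)+\frac{\nu^2}2\,(f(t)+f'(t))+O(\nu^4).\label{eq:Fexp}
\end{equation}

Let $J(v)=\omega'(v)+\omega'(-v)$, so that $J(u)=u(w_a+w_b)$. With $x=u/\nu$, the same substitution gives
\begin{equation}
L_n(u)=\frac{\int_x^\infty J(\nu y)\phi(y)\,dy}{\int_0^\infty J(\nu y)\phi(y)\,dy},\qquad J(v)=2+\frac{v^2}6+O(v^4)\ \text{ on }\mathbb R.\label{eq:Lint}
\end{equation}
The denominator is $1+h/12+O(h^2)$. Since $J'$ is odd, smooth and bounded, $|J(v)-J(u)|=O(v^2-u^2)$ for $v\ge u\ge0$. Furthermore,
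\begin{equation*}
\int_x^\infty(y^2-x^2)\phi(y)\,dy=x\phi(x)+(1-x^2)Q(x)\le2Q(x),
\end{equation*}
by the Mills inequality $x\phi(x)\le(1+x^2)Q(x)$. Therefore, uniformly for bounded $u$,
\begin{equation}
L_n(u)=J(u)\,Q(u\sqrt m)\,(1+O(h)).\label{eq:Lunif}
\end{equation}

\subsection{A Single Operating Regime}
The analysis in~\cite{fai} separates several regimes for the threshold. We treat fixed, polynomially small and exponentially small levels together. The idea is to slide both ends of $[a,b]$ so that $P_F$ stays exactly the same, until the likelihood ratios at the two ends agree. Since $p_G(a)=p_G(b)$, the exponentially small factors cancel from the resulting equation.

\begin{lemma}\label{lem:regime}
Fix $u_0>0$. There are $\nu_0>0$ and smooth functions $B(u,\nu)$ and $V(u,\nu)>0$ on $[-u_0,u_0]\times[-\nu_0,\nu_0]$ with the following properties.
\begin{enumerate}
\item Both are even in $\nu$. In the variable $u$, $B$ is odd and $V$ is even. Also $V(0,0)=1/f(0)$.
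\item If $\nu=\sqrt{2/n}\le\nu_0$ and $0<u\le u_0$, the LRT with threshold $c_me^{-mu^2/2}V(u,\nu)$ has $P_F=L_n(u)$ and $P_M=B(u,\nu)$. In particular, $\beta_n(u)=B(u,\nu)$.
\item For $u>0$, $B(u,\nu)=B_0(u)+\nu^2B_1(u)+O(u\nu^4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Moving one endpoint.} Define the smooth functions
\begin{equation*}
D(t,x,\nu)=x\int_0^1I'(t+y\nu^2x)\,dy,\qquad \Psi(t,x,\nu)=\int_0^xe^{-D(t,y,\nu)}\,dy .
\end{equation*}
When $\nu^2=h$ we have $e^{-D(t,x,\nu)}=p_G(t+hx)/p_G(t)$. Since $\partial_x\Psi>0$, the map $(t,x,\nu)\mapsto(t,\Psi,\nu)$ is a diffeomorphism of $\mathbb R^3$ onto an open set $\Omega$. Let $x=X(t,s,\nu)$ be the solution of $\Psi=s$, and define on $\Omega$
\begin{equation*}
\chi(t,s,\nu)=t+\nu^2X,\qquad \Lambda(t,s,\nu)=\frac{e^{-D(t,X,\nu)}}{(\partial_t\mathcal F)(\chi,\nu)} .
\end{equation*}
These functions are smooth and even in $\nu$. When $\nu^2=h$,
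\begin{equation}
\int_t^\chi p_G=s\,h\,p_G(t),\qquad \frac{p_G(\chi)}{p_S(\chi)}=p_G(t)\,\Lambda(t,s,\nu).\label{eq:slide}
\end{equation}
When $\nu=0$ we have $D=xI'(t)$. Hence $(t,s,0)\in\Omega$ if and only if $1-sI'(t)>0$, and in that case
\begin{equation}
e^{-XI'(t)}=1-sI'(t),\qquad \Lambda(t,s,0)=\frac{1-sI'(t)}{f(t)}.\label{eq:zero}
\end{equation}

\emph{Matching the two endpoints.} Consider
\begin{equation*}
\mathcal E(u,s,\nu)=\frac{\Lambda(\omega(u),s,\nu)-\Lambda(\omega(-u),s,\nu)}u
\end{equation*}
on the open set where both terms are defined. The numerator is smooth and odd in $u$, so $\mathcal E$ extends smoothly across $u=0$. It is even in $u$ and in $\nu$. By~\eqref{eq:omega} and~\eqref{eq:zero}, $\mathcal E(u,s,0)$ is affine in $s$, with slope
\begin{equation*}
-\frac1{\omega'(u)f(\omega(u))}-\frac1{\omega'(-u)f(\omega(-u))}<0
\end{equation*}
for every $u$, including $u=0$. Let $s_0(u)$ be the zero of this affine function. It is smooth and even in $u$.

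We check that $(u,s_0(u),0)$ lies in the domain of $\mathcal E$. For $u=0$ this holds because $I'(0)=0$, and by symmetry it remains to treat $u>0$. By the choice of $s_0$, there is a number $V_0$ with $1-s_0I'(a)=V_0f(a)$ and $1-s_0I'(b)=V_0f(b)$. Multiply these equations by $w_a=-1/I'(a)$ and $w_b=1/I'(b)$ and add them. This gives $V_0=1/M$, so
\begin{equation}
1-s_0I'(a)=\frac{f(a)}M>0,\qquad 1-s_0I'(b)=\frac{f(b)}M>0,\label{eq:s0}
\end{equation}
as required.

Apply the implicit function theorem along the compact curve $\{(u,s_0(u),0):|u|\le u_0\}$. For some $\nu_0>0$, it gives a smooth solution $s(u,\nu)$ of $\mathcal E=0$ for $|\nu|\le\nu_0$, unique near $s_0(u)$. By uniqueness, $s$ is even in each variable. Set
\begin{equation*}
a'=\chi(\omega(-u),s,\nu),\quad b'=\chi(\omega(u),s,\nu),\quad V=\Lambda(\omega(\pm u),s,\nu),\quad B=\mathcal F(b',\nu)-\mathcal F(a',\nu).
\end{equation*}
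Property 1 follows from these definitions and~\eqref{eq:zero}.

\emph{Optimality.} Let $\nu^2=h$ and $u>0$. Since $p_G(a)=p_G(b)=c_me^{-mu^2/2}$, the first identity in~\eqref{eq:slide} gives $\int_{a'}^{b'}p_G=\int_a^bp_G>0$. Thus $a'<b'$, and the test that decides $H_G$ on $[a',b']$ has $P_F=L_n(u)$. By the second identity and Lemma~\ref{lem:interval}, it is the LRT with the stated threshold. The Neyman-Pearson lemma now gives Property 2.

\emph{The first two terms.} At $\nu=0$, equations~\eqref{eq:zero} and~\eqref{eq:s0} show that $X$ equals $X_a=w_a\ln(f(a)/M)$ at $t=a$ and $X_b=-w_b\ln(f(b)/M)$ at $t=b$. By~\eqref{eq:Fexp}, $B(u,0)=B_0(u)$, and the coefficient of $\nu^2$ in $B$ is
\begin{equation*}
\tfrac12[f+f']_a^b+f(b)X_b-f(a)X_a=B_1(u).
\end{equation*}
The remainder is $O(u\nu^4)$ because $B/u$ is smooth and even in $\nu$.
\end{proof}

\subsection{The Bayesian Criterion; Proof}
We first expand the two error probabilities for small $u$.

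\begin{lemma}\label{lem:small}
Uniformly for $0<u\le1$, with $\nu=\sqrt{2/n}$ and $x=u/\nu$,
\begin{align}
L_n(u)&=2Q(x)+\frac{x\phi(x)}{3n}+O\!\left(\frac{(1+x^4)Q(x)}{n^2}\right),\label{eq:Lsmall}\\
\beta_n(u)&=2f(0)\,\nu x\left[1+\frac{\kappa(x)-1/6}n+O\!\left(\frac{1+x^4}{n^2}\right)\right].\label{eq:Bsmall}
\end{align}
\end{lemma}

\begin{proof}
The numerator in~\eqref{eq:Lint} is $2Q(x)+\frac h6(x\phi(x)+Q(x))+O(h^2(1+x^4)Q(x))$. Dividing by $1+h/12+O(h^2)$ gives~\eqref{eq:Lsmall}.

By~\eqref{eq:omega}, up to errors $O(u^5)$ we have $b-a=2u+u^3/18$, $b^2-a^2=-2u^3/3$, $b^3-a^3=2u^3$ and $b^4-a^4=0$. Hence
\begin{equation*}
B_0(u)=f(0)\left[2u+\left(\frac1{18}+\frac{g_2-g_1}3\right)u^3\right]+O(u^5).
\end{equation*}
Let $\varphi(y)=y\ln y-y+1$. By the definition of $M$, the two terms subtracted in $B_1$ add up to
\begin{equation*}
M\left[w_a\,\varphi(f(a)/M)+w_b\,\varphi(f(b)/M)\right].
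\end{equation*}
Here $w_a,w_b=1/u+O(1)$, $f(a)/M=1-g_1u+O(u^2)$ and $f(b)/M=1+g_1u+O(u^2)$. So this sum is $f(0)g_1^2u+O(u^2)$, and
\begin{equation*}
B_1(u)=f(0)(g_1+g_2-g_1^2)\,u+O(u^2).
\end{equation*}
We now know the Taylor polynomial of degree two of $B(u,\nu)/u$ at the origin. This function is smooth and even in each variable, so the remainder is $O(u^4+\nu^4)$. Substituting $u^2=2x^2/n$ gives~\eqref{eq:Bsmall}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bayes}]
Use Lemma~\ref{lem:regime} with $u_0=1$. As $n\to\infty$, the threshold $c_me^{-mu^2/2}V(u,\nu)$ tends to infinity at $u=0$ and to zero at $u=1$. So for large $n$ it equals $\tilde\eta$ at some $u\in(0,1)$, and the MAP detector has $P_F=L_n(u)$ and $P_M=\beta_n(u)$.

With $x=u/\nu$ we have $x^2=2\ln(c_mV/\tilde\eta)=\ln n+O(1)$. By evenness, $V=(1+O(u^2+\nu^2))/f(0)$. It follows that
\begin{equation*}
x^2=z^2+O(z^2/n),\qquad x-z=O(z/n).
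\end{equation*}
Between $x$ and $z$, both $\phi$ and $Q$ therefore vary by a factor $1+O(z^2/n)$. The definition of $C$ says that $\tilde\eta f(0)\nu=\phi(z)$. The formulas for $P_F$ and $P_M$ now follow from Lemma~\ref{lem:small}, which also gives
\begin{equation*}
\frac{P_e}{2\pi_G}=\big\{Q(x)+x\phi(z)\big\}+\frac1n\left\{\frac{x\phi(x)}6+x\phi(z)\left(\kappa(x)-\frac16\right)\right\}+O\!\left(\frac{z^5\phi(z)}{n^2}\right).
\end{equation*}
As a function of $x$, the first brace is stationary at $z$ and has second derivative $O(z\phi(z))$ between $x$ and $z$. The second brace has derivative $O(z^2\phi(z))$ there. Replacing $x$ by $z$ thus costs $O(z^3\phi(z)/n^2)$, which proves the formula for $P_e$.
\end{proof}

\subsection{The Neyman-Pearson Criterion; Proof}

\begin{proof}[Proof of Theorem~\ref{th:np}]
Expansion~\eqref{eq:full} is Taylor's formula in $\nu$ for the smooth even function $B(u,\nu)/u$. Its coefficients do not depend on $u_0$, by the uniqueness of asymptotic expansions.

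On $(0,1]$ the ratio $B_0(u)/u$ is bounded below, so~\eqref{eq:full} implies~\eqref{eq:roc} there. The same reasoning applies to the miss probability $\mathcal F(\omega(u),\nu)-\mathcal F(\omega(-u),\nu)$ of the unbiased test, which is also smooth, odd in $u$ and even in $\nu$.

Now let $u\ge1$. By~\eqref{eq:Fexp}, the unbiased test has $P_M=B_0(u)+O(h)$ uniformly. For the converse, the convexity of $I$ gives $\Pr(Z>b)\le hw_bp_G(b)$ and $\Pr(Z<a)\le hw_ap_G(a)$. Since $w_a+w_b$ decreases with $u$, we get $L_n(u)\le c\,h\,p_G(b)$ for an absolute constant $c$.

Consider any test with $P_F\le L_n(u)$, and let $d(t)$ be its probability of deciding $H_S$ when $T=t$. On $[a,b]$ we have $p_G\ge p_G(b)$, so $\int_a^bd(t)\,dt\le ch$. Since $p_S\le\sup f$,
\begin{equation*}
P_M\ge\int_a^b(1-d)\,p_S\ge\int_a^bp_S-ch\sup f=B_0(u)-O(h).
\end{equation*}
As $B_0(u)\ge B_0(1)>0$, this completes the proof of~\eqref{eq:roc}.

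\emph{Case 1.} Let $L_n(u)=\eps$ and $x=u/\nu$. The monotonicity of $L_n$ and~\eqref{eq:Lsmall} show that $x\to z$. Then~\eqref{eq:Lsmall} gives $x=z(1+1/(6n))+O(n^{-2})$, and we substitute this in~\eqref{eq:Bsmall}.

\emph{Case 2.} By~\eqref{eq:omega}, $B_0'(u)=uS>0$, and $B_0$ increases from $0$ to $1$. So $u_\eps$ is well defined. Use Lemma~\ref{lem:regime} with $u_0>u_\eps$. For large $n$, the equation $B(u,\nu)=\eps$ has a solution
\begin{equation*}
u=u_\eps-\frac{hB_1}{u_\eps S}+O(h^2),\qquad\text{for which}\qquad \frac{mu^2}2=\frac{nu_\eps^2}4-\frac{B_1}S+O(h).
\end{equation*}
By the Neyman-Pearson lemma with the hypotheses exchanged, the corresponding LRT minimizes $P_F$ subject to $P_M\le\eps$. Finally,~\eqref{eq:Lunif}, the identity $J(u)=u(w_a+w_b)$ and the estimate $Q(x)=x^{-1}\phi(x)(1+O(x^{-2}))$ give
\begin{equation*}
P_F=\frac{w_a+w_b}{\sqrt{2\pi m}}\,e^{-mu^2/2}\,(1+O(h)).
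\end{equation*}
This is the stated formula.
\end{proof}

\subsection{The Gaussian Limit; Proof}
As $\alpha\to2$, the law of $\ln A$ separates into a narrow peak and a thin right tail. These produce the two terms of~\eqref{eq:limit}. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:stable}
Let $\delta\to0$ and $W'=\ln(A/\delta^\delta)$. Then $W'/\delta$ is bounded in probability. If $w=w(\delta)$ is bounded and $w/\delta\to\infty$, then the tail and the density of $W'$ satisfy
\begin{equation*}
\Pr(W'>w)\sim\frac\delta{e^w-1},\qquad f_{W'}(w)\sim\frac{\delta e^w}{(e^w-1)^2}.
\end{equation*}
\end{lemma}

Since the lemma holds along every such sequence, it holds uniformly over bounded ranges of $w$ whose lower end, divided by $\delta$, tends to infinity.

We rescale by $\sqrt m$. Let $N=\sqrt m\,Z$, with density $\psi$. Uniformly for $0\le x\le\ln n$,
\begin{equation}
\psi(\pm x)\sim\phi(x),\qquad \Pr(\pm N>x)\sim Q(x).\label{eq:normal}
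\end{equation}
Indeed, $mI(x/\sqrt m)=x^2/2+o(1)$ for $|x|\le2\ln n$. The Chernoff bound $\Pr(\pm Z>t)\le e^{-mI(\pm t)}$ shows that the mass outside this range is $o(Q(\ln n))$.

\begin{proof}[Proof of Theorem~\ref{th:limit}]
It suffices to show that every sequence of admissible parameters has a subsequence along which~\eqref{eq:limit} holds. We may therefore assume that $\delta$ and $\xi$ converge, and that $\Delta$ converges in $[0,\infty]$.

Put $\tau=\delta\sqrt m$ and $\Xi=\sqrt m\,W'$, so that $\sqrt m\,W=\Xi-\Delta$. Let $k$ be the density of $\Xi-\Delta$; thus $k(0)=\theta$. The statistic $\sqrt m\,T$ equals $N$ under $H_G$ and $N+\Xi-\Delta$ under $H_S$. Hence
\begin{equation}
P_e=\int\min\{\pi_G\psi,\pi_Sq\},\qquad q(x)=\E\,k(x-N)=\E\,\psi(x+\Delta-\Xi).\label{eq:overlap}
\end{equation}
Note that $\Delta/\tau\ge\ln(1/\delta)$. If $\Delta=o(\sqrt n)$, then $\delta\to0$, because $\delta$ is bounded away from $1$. In that case Lemma~\ref{lem:stable} gives
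\begin{equation}
\theta\sim\frac\tau{\Delta^2},\qquad\text{and}\qquad
k(y-\Delta)\sim\frac\tau{y^2},\quad \Pr(\Xi>y)\sim\frac\tau y
\quad\text{if }\frac y\tau\to\infty,\ \frac y{\sqrt n}\to0.\label{eq:tail}
\end{equation}

\emph{Bounded $\Delta$.} Here $\tau\to0$, so $\Xi\to0$ in probability. By Scheff\'e's lemma $\psi\to\phi$ in $L^1$, and so $q-\phi(\cdot+\Delta)\to0$ in $L^1$. Thus $P_e=\Psh(\Delta)+o(1)$, and $\Psh(\Delta)$ is bounded away from zero. The second term of~\eqref{eq:limit} is $O(\theta\Delta)=O(\tau/\Delta)=o(1)$. This proves~\eqref{eq:limit} in this case.

From now on $\Delta\to\infty$. If $\delta\to0$, Lemma~\ref{lem:stable} gives $\theta=\Theta(\tau/\Delta^2)$. Otherwise $\theta=\Theta(n^{-1/2})$ by continuity. In both cases $\theta\to0$, and $\theta$ is bounded below by a fixed power of $1/n$. Consequently $r\to\infty$ and $R=O(\sqrt{\ln n})$. We may assume that $\Delta/R\to\lambda\in[0,\infty]$.

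For each fixed $c\in(0,1)$,
\begin{equation}
k(x)\sim\frac\theta{(1+x/\Delta)^2}\quad\text{uniformly for }|x|\le\min\{2R,(1-c)\Delta\}.\label{eq:local}
\end{equation}
When $\Delta=o(\sqrt n)$, this follows from~\eqref{eq:tail}. Otherwise $\Delta=\Theta(\sqrt n)$, so $x/\Delta\to0$ and~\eqref{eq:local} says that $f(x/\sqrt m)\sim f(0)$. That follows from Lemma~\ref{lem:stable} if $\delta\to0$, and from joint continuity if not. We will also use the identity
\begin{equation}
\int_{-y}^y\frac{dx}{(1+x/\Delta)^2}=\frac{2y}{1-y^2/\Delta^2},\qquad 0<y<\Delta.\label{eq:int}
\end{equation}

\emph{The contribution of the tail.} Fix $c\in(0,1)$ and let $|x|\le(1-c)r$. Restricting $\E\,k(x-N)$ to $|N|\le\sqrt r$ and using~\eqref{eq:local}, we get $q(x)\ge(1-o(1))\,\theta(1+x/\Delta)^{-2}$. Also $\psi(x)/\theta\to\infty$ uniformly, by~\eqref{eq:normal} and $\theta=e^{-R^2/2}$. So this interval contributes at least
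\begin{equation}
(1-o(1))\,\frac{2\pi_S\theta(1-c)r}{1-(1-c)^2r^2/\Delta^2}\label{eq:lower}
\end{equation}
to~\eqref{eq:overlap}. Since $r\le\Delta/2$, letting $c\downarrow0$ after $n\to\infty$ recovers the second term of~\eqref{eq:limit}.

\emph{The case $\lambda>2$.} Eventually $r=R$ and $\Psh(\Delta)\le e^{-\Delta^2/8}\le\theta=o(\theta r)$. Hence~\eqref{eq:lower} is the required lower bound.

For the upper bound, decide $H_G$ when $|\sqrt m\,T|\le R$. Then $P_F=\Pr(|N|>R)=O(\theta)$, and
\begin{equation*}
P_M\le\Pr(|N|>R)+\E\left[{\bf 1}_{\{|N|\le R\}}\int_{-R-N}^{R-N}k(x)\,dx\right].
\end{equation*}
Because $\lambda>2$, estimate~\eqref{eq:local} holds on all of $[-2R,2R]$. The inner integral is therefore $O(\theta R)$ whenever $|N|\le R$. On the event $|N|\le\sqrt R$, whose probability tends to one, it is asymptotic to $2\theta R/(1-R^2/\Delta^2)$ by~\eqref{eq:int}. This gives the matching upper bound.

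\emph{The case $\lambda\le2$.} Now $\Delta=O(R)$, so~\eqref{eq:tail} applies, and
\begin{equation*}
\tau=\theta^{1+o(1)},\qquad \Delta\sqrt\tau\to0,\qquad \Psh(\Delta)=\theta^{\lambda^2/4+o(1)}.
\end{equation*}
Let $x_0=-\Delta/2+(\ln\tilde\eta)/\Delta$ be the point where $\pi_G\phi(x)=\pi_S\phi(x+\Delta)$. Then $\Psh(\Delta)=\pi_GQ(-x_0)+\pi_SQ(x_0+\Delta)$.

By Lemma~\ref{lem:stable}, $\Pr(|\Xi|\le\sqrt\tau)\to1$. Restricting $\E\,\psi(x+\Delta-\Xi)$ to this event gives $q(x)\ge(1-o(1))\phi(x+\Delta)$ for $|x-x_0|\le1$. Since $Q(y+1)=o(Q(y))$ as $y\to\infty$, the interval $[x_0-1,x_0+1]$ contributes at least $(1-o(1))\Psh(\Delta)$ to~\eqref{eq:overlap}. For large $n$ it is disjoint from the interval used in~\eqref{eq:lower}. Adding the two contributions proves the lower bound.

For the upper bound, decide $H_G$ when $\sqrt m\,T\in[x_0,R]$. Then $P_F=(1+o(1))Q(-x_0)+O(\theta)$, and $\theta=o(\theta r)$. A miss is the event $x_0+\Delta\le N+\Xi\le R+\Delta$, which we split into three parts.
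\begin{enumerate}
\item[(i)] The part with $\Xi\le\sqrt\tau$ has probability at most $\Pr(N\ge x_0+\Delta-\sqrt\tau)\sim Q(x_0+\Delta)$.
\item[(ii)] The part with $\sqrt\tau<\Xi\le\Delta/10$ has probability at most
\begin{equation*}
\Pr(\Xi>\sqrt\tau)\Pr(N\ge x_0+0.9\Delta)=O\big(\sqrt\tau\,e^{-0.08\Delta^2}\big)\le\theta^{1/2+0.16\lambda^2+o(1)}.
\end{equation*}
This is $o(\Psh(\Delta))$, since $1/2+0.16\lambda^2>\lambda^2/4$ for $\lambda\le2$.
\item[(iii)] The part with $\Xi>\Delta/10$ has probability at most $\Pr(\Xi>\Delta/10)\sim10\,\theta\Delta$. If $\lambda<2$, this is $o(\Psh(\Delta))$.

If $\lambda=2$, then $R\sim r\sim\Delta/2$. Fix a small $c>0$. By independence, $\Pr(\Xi>\Delta/10,\,|N|>c\Delta)=o(\theta\Delta)$. When $|N|\le c\Delta$, a miss forces $(\frac12-2c)\Delta\le\Xi\le(\frac32+2c)\Delta$ for large $n$. Applying~\eqref{eq:tail} and letting $c\downarrow0$, we bound this part by
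\begin{equation*}
\left(2-\frac23+o(1)\right)\theta\Delta\sim\frac{2\theta r}{1-r^2/\Delta^2}.
\end{equation*}
\end{enumerate}
Adding these estimates with weights $\pi_G$ and $\pi_S$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $\ln(1/\delta)\sim\frac12\ln n$, so $\Delta\sim c\sqrt{\ln\ln n}/(4\sqrt2)$. By~\eqref{eq:tail}, $\theta\sim2/(\Delta\ln n)$. Hence $R\sim\sqrt{2\ln\ln n}$ and $\lambda=c/8$. If $\lambda\le2$, then~\eqref{eq:limit} equals $\theta^{\lambda^2/4+o(1)}$. If $\lambda>2$, it is asymptotic to $4\pi_S\lambda/((\lambda^2-1)\ln n)$. These are the stated expressions.
\end{proof}

\section{Conclusion}
\label{sec:con}
The behavior found in~\cite{fai} does not depend on the closed form of the Cauchy density. It is determined by the law of the random scale, and three conclusions follow:
\begin{enumerate}
\item At every false alarm level, the optimal miss probability is, up to a factor $1+O(1/n)$, the probability that $W$ falls in the acceptance interval of the unbiased test. Knowing $\alpha$ and $\gamma$ improves it by no more than that factor.
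\item At a fixed miss probability, $-\ln P_F=nu_\eps^2/4+\frac12\ln n+\text{const}+O(1/n)$, with an explicit constant.
\item Near $\alpha=2$, the Bayesian error is the sum of a Gaussian shift error and a contribution from the tail of the scale. The two exchange dominance at $\Delta\sim2R$.
\end{enumerate}
Theorem~\ref{th:limit} concerns the Bayesian criterion with $\xi\ge2$. We have not treated the limit $\alpha\to2$ for $\xi<2$ or under the Neyman-Pearson criterion.

\appendix[Positive Stable Laws of Index Close to One]
We prove Lemma~\ref{lem:stable}. The tools are the classical truncation and monotone density arguments~\cite{feller}, applied here with a varying index.

The variable $A$ is the sum of the points of a Poisson process on $(0,\infty)$ with intensity $\mu(dx)=\rho x^{-1-\rho}dx/\Gamma(\delta)$, where $\rho=1-\delta$. Let $A_s$ be the sum of the points not exceeding $s$. It is independent of the larger points. For bounded $s\ge\delta$ we have $s^\delta\to1$ uniformly, and direct integration gives
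\begin{gather*}
\mu((s,\infty))=\frac{\delta s^{\delta-1}}{\Gamma(1+\delta)}\sim\frac\delta s,\qquad
\operatorname{Var}A_s=\frac{\rho\,\delta s^{1+\delta}}{\Gamma(2+\delta)}\sim\delta s,\\
\E A_s=\frac{\rho s^\delta}{\Gamma(1+\delta)}=\delta^\delta+O\!\left(\delta+\delta\ln\frac s\delta\right).
\end{gather*}
Write $A'=A-\delta^\delta$.

\emph{The peak.} Take $s=j\delta$ with $j\ge1$ fixed. Then $\Pr(A\ne A_s)\le(1+o(1))/j$, while $(A_s-\delta^\delta)/\delta$ has bounded mean and variance. Since $j$ is arbitrary, $A'/\delta$ is bounded in probability. The same holds for $W'/\delta$, because $W'=\ln(1+A'/\delta^\delta)$.

\emph{The tail.} Let $y$ be bounded with $y/\delta\to\infty$, and fix $c\in(0,1/2)$. When $s$ is a fixed multiple of $y$, we have $\E A_s-\delta^\delta=o(y)$.

First take $s=(1+c)y$. We have $A'>y$ if some point exceeds $s$ and $A_s-\delta^\delta\ge-cy$. The second event has probability tending to one, by Chebyshev's inequality. By independence,
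\begin{equation*}
\Pr(A'>y)\ge\frac{1-o(1)}{1+c}\,\frac\delta y .
\end{equation*}
Next take $s=c^3y$. If $A'>y$, then at least one of the following occurs:
\begin{itemize}
\item $A_s-\delta^\delta>cy$, which has probability at most $(c+o(1))\delta/y$ by Chebyshev's inequality;
\item two or more points exceed $s$, which has probability at most $\mu((s,\infty))^2=o(\delta/y)$;
\item some point exceeds $(1-c)y$, which has probability at most $(1+o(1))\delta/((1-c)y)$.
\end{itemize}
Letting $c\downarrow0$ in the two bounds gives
\begin{equation}
\Pr(A'>y)\sim\delta/y.\label{eq:Atail}
\end{equation}

\emph{The density.} Stable laws are unimodal~\cite{yamazato}. Let $g$ be the density of $A'$. For small $\delta$, its mode is less than $y/2$. Otherwise $g$ would be nondecreasing up to $y/2$, so that $\Pr(|A'|\le y/8)\le\Pr(y/4\le A'\le y/2)$, although the left side tends to one and the right side to zero. Thus $g$ is nonincreasing on $[y/2,\infty)$, and
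\begin{equation*}
\frac{\Pr(y<A'\le(1+c)y)}{cy}\le g(y)\le\frac{\Pr((1-c)y<A'\le y)}{cy}.
\end{equation*}
By~\eqref{eq:Atail}, these bounds are asymptotic to $\delta/((1+c)y^2)$ and $\delta/((1-c)y^2)$. Letting $c\downarrow0$ gives $g(y)\sim\delta/y^2$.

Finally, take $y=\delta^\delta(e^w-1)$. Then $\Pr(W'>w)=\Pr(A'>y)$ and $f_{W'}(w)=\delta^\delta e^wg(y)$. Since $\delta^\delta\to1$, the lemma follows. \hfill$\square$

\end{document}
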